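\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathrsfs, booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[citecolor=blue, colorlinks=true, linkcolor=blue]{hyperref}
\usepackage[margin=1.15in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\fF}{\mathscr F}
\newcommand{\kK}{\mathscr K}
\newcommand{\tT}{\mathscr T}
\newcommand{\ZZ}{\mathsf Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\me}{\mathrm e}
\newcommand*\diff{\mathop{}\!\mathrm d}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[The largest effect of transition uncertainty]{The Largest Effect of Transition Uncertainty on Consumption under CRRA Utility}
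\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how far uncertainty about a transition matrix can move optimal consumption. In the model of Ma and Zhang (2026), we compare a Bayesian saver who has $N$ candidate matrices and constant relative risk aversion $\gamma$ with the $N$ savers who are each certain of one candidate. The learner can consume more than all of them, and the worst-case factor is exactly $N^{1/\gamma}$. She can also consume less than all of them. For two candidates and $\gamma\ge1$ we find the best possible bounds at every prior; under log utility the worst-case factor is $\me/(\me-1)$. For many candidates the worst-case factor is of order $N^{1-1/\gamma}$ if $\gamma>1$, and is asymptotic to $(1-\gamma)^{(1-\gamma)/\gamma}\log\log N$ if $\gamma\le1$. The bounds allow stochastic discounting, returns and income. The matching examples have income risk only, but use large state spaces and discount factors near one.
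\end{abstract}

\maketitle

\section{Introduction}

A household that does not know how long good and bad times last must save against several descriptions of the economy at once. \citet{mz} call this \emph{transition uncertainty}. Their agent holds a prior over $N$ candidate transition matrices and revises it by Bayes' rule. They prove that an optimal policy exists and has the familiar shape in wealth. In a calibration with two candidates, they find that uncertainty lowers initial consumption by 12.4\% or 17.2\%, depending on the prior. Their theory shows that consumption is continuous in beliefs. It does not say whether the sign of this effect is general, or how large the effect can be.

This paper takes up both questions for utility with constant relative risk aversion (CRRA) $\gamma$. Fix wealth and the current state. Let $c^*$ be the learner's consumption, and let $c_i$ be the consumption of an agent who is certain of candidate $i$. A value of $c^*$ between the smallest and the largest $c_i$ can be put down to optimism or pessimism. We ask how far outside this range $c^*$ can lie, over all economies that satisfy the assumptions of \citet{mz}. There are three findings.

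First, the sign is not general. The ratio $c^*/\max_i c_i$ has supremum $N^{1/\gamma}$.

Second, for $N=2$ and $\gamma\ge1$ we find the best possible upper and lower bounds on $c^*$ in terms of the prior, $c_1$ and $c_2$. In particular, the infimum of $c^*/\min\{c_1,c_2\}$ is the number $\alpha_\gamma$ defined by
\[
\int_0^{\alpha_\gamma}\frac{\gamma s^{\gamma-1}}{(1-s)^{\gamma}}\diff s=1 .
\]
Thus $\alpha_1=1-1/\me$ and $\alpha_2\approx0.576$. Small doubts can have large effects. When $\gamma=2$ and the two informed agents consume almost the same amount, a prior weight of 1\% on the second candidate can lower consumption by 20\%.

Third, the role of the number of candidates changes abruptly at log utility. For $\gamma>1$, the supremum of $\min_ic_i/c^*$ lies between $N^{1-1/\gamma}$ and $\gamma/(\gamma-1)$ times that number. For $\gamma\le1$ it is still unbounded, but as $N\to\infty$ it equals
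\[
(1-\gamma)^{(1-\gamma)/\gamma}\log\log N+O(\log\log\log N),
\]
where the leading constant is read as $1$ at $\gamma=1$.

Our examples have a constant discount factor, a zero interest rate and strictly positive transition matrices. They are worst cases, with many states and discount factors near one, and are not calibrations. We do not determine the best constant for $N\ge3$ and $\gamma>1$, or the best lower bound on $c^*$ for $N=2$ and $\gamma<1$.

\subsection*{Related Literature}

We take the model and the existence of an optimal policy from \citet{mz}, who build on \citet{ls} and \citet{mst}. Their lower bound on consumption compares it with wealth and is uniform in beliefs. Ours compare consumption across beliefs and do not involve the discount, return or income processes.

The closest earlier work concerns the timing of information \citep{epstein}. In a three-period model, \citet{egt} give conditions, covering CRRA utility, under which earlier resolution of income risk raises initial consumption. \citet{chk} show that an added risk or constraint can weaken the precautionary motive when others are already present. These papers study the direction of an effect, whereas we determine its extreme size over an infinite horizon. In Bayesian portfolio choice with an unknown drift, the optimal portfolio share is bounded by the full-information shares \citep{bm}. Our examples show that consumption has no such property.

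Several tools have known relatives. The link between borrowing constraints and optimal stopping goes back to \citet{hp} and \citet{ej}. The potential function that we use for $\gamma>1$ is adapted from the martingales of \citet{ay}. The case $\gamma=1$ of Lemma~\ref{lm:exp} is a classical inequality for sums of conditional expectations \citep[see][]{garsia}. Bounding the movement of a posterior by its initial entropy is also a standard device \citep[see][]{gossner,neyman}.

Section~\ref{s:bounds} sets up the model and states the bounds. Section~\ref{s:worst} gives the examples that match them. Section~\ref{s:quant} evaluates the bounds for two candidates. All proofs are in the appendices.

\section{Bounds on Consumption}\label{s:bounds}

\subsection{Problem Statement}

Starting from wealth $w_0=w>0$ and state $Z_0=z$, the agent maximizes $\EE\sum_{t\ge0}\beta_1\cdots\beta_t\,u(c_t)$, in the overtaking sense, subject to
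\begin{equation}\label{eq:budget}
w_{t+1}=R_{t+1}(w_t-c_t)+Y_{t+1},\qquad 0\le c_t\le w_t .
\end{equation}
The discount factor $\beta_t$, the return $R_t$ and income $Y_t$ are strictly positive functions of $(Z_t,\epsilon_t)$. Here $\{Z_t\}$ is a Markov chain on a finite ordered set $\ZZ$, and $\{\epsilon_t\}$ is an independent {\sc iid} sequence. Let $\fF_t$ be generated by $Z_1,\epsilon_1,\dots,Z_t,\epsilon_t$.

\begin{assumption}\label{a:crra}
Marginal utility is $u'(c)=c^{-\gamma}$ for some $\gamma>0$.
\end{assumption}

\subsection{Learning and the Full-Information Benchmarks}

The candidate transition matrices are $P_1,\dots,P_N$, with $N\ge2$. Write $\PP_i$ for the law of the shocks under $P_i$. An agent with prior $\theta$ uses the law $\PP=\sum_i\theta_i\PP_i$, with expectation $\EE$. Her posterior $\theta_{ti}$ is $\theta_i$ times the density of $\PP_i$ with respect to $\PP$ on $\fF_t$. We keep the assumptions of \citet{mz}. In them, $\EE_z$ integrates over $\epsilon$ with the state fixed at $z$.

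\begin{assumption}\label{a:mz}
The following conditions hold.
\begin{enumerate}
\item The functions $\beta$ and $R$ are nondecreasing in $z$, and $\EE_z\beta Y$, $\EE_z\beta u'(Y)$ and $\EE_z\beta Ru'(Y)$ are finite for each $z$.
\item Some irreducible monotone transition matrix $P^*$ first order stochastically dominates every $P_i$. For $k=0,1$, the matrix $P^*D_k$ has spectral radius below one, where $D_k$ is diagonal with entries $\EE_z\beta R^k$.\footnote{\citet{mz} list $P^*$ among the candidates. It can be appended with prior weight zero, and we do not count it in $N$.}
\end{enumerate}
\end{assumption}

Both assumptions are maintained throughout. By Theorem~2.1 of \citet{mz}, there is an optimal policy $c^*(w,z,\theta)\in(0,w]$ such that $u'(c^*(w,z,\theta))-u'(w)$ is bounded. At every prior, the consumption process that it generates satisfies
\begin{equation}\label{eq:euler}
u'(c^*_t)=\max\bigl\{\EE[\beta_{t+1}R_{t+1}u'(c^*_{t+1})\mid\fF_t],\;u'(w_t)\bigr\}.
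\end{equation}
By their Proposition~A.1, each $P_iD_1$ has spectral radius below one. So $G_t:=\prod_{s=1}^t\beta_sR_s$ satisfies
\begin{equation}\label{eq:decay}
\EE G_t=\sum_i\theta_i\bigl((P_iD_1)^t\1\bigr)(z)\to0 .
\end{equation}
Our proofs use no other results from their paper.

Fix $(w,z)$ and a strictly positive prior $\theta$. With $e_i$ the belief concentrated on $P_i$, we write
\[
c^*:=c^*(w,z,\theta),\qquad c_i:=c^*(w,z,e_i),\qquad m_i:=\theta_iu'(c_i),\qquad
\bar c:=\Bigl(\sum_im_i\Bigr)^{-1/\gamma}.
\]
Thus $u'(\bar c)$ is the prior mean of the informed agents' marginal utilities, and $\min_ic_i\le\bar c\le\max_ic_i$.

\subsection{A Minimax Formula}

A \emph{plan} is a strictly positive adapted consumption process $\{d_t\}$ that satisfies \eqref{eq:budget}. The next result turns any plan into a bound on optimal consumption.

\begin{proposition}[Minimax formula]\label{pr:minimax}
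At every prior, strictly positive or not,
\[
u'(c^*(w,z,\theta))=\min_{d}\,\sup_\tau\,\EE\,G_\tau u'(d_\tau),
\]
where $d$ ranges over plans and $\tau$ over bounded stopping times. The optimal plan attains the minimum.
\end{proposition}

Letting an informed agent follow the learner's plan gives the first bound.

\begin{theorem}[Upper bound on consumption]\label{t:upper}
For every $\gamma>0$, we have $u'(c^*)\ge\max_im_i$. Equivalently, $c^*\le\min_i\theta_i^{-1/\gamma}c_i$.
\end{theorem}

\subsection{Lower Bounds on Consumption}

To bound $c^*$ from below, we must merge the $N$ informed plans into one plan that respects the borrowing constraint on every history. We start with two candidates. For $\gamma\ge1$ and $\alpha\in[0,1)$, let
\[
F(\alpha):=\int_0^\alpha\frac{\gamma s^{\gamma-1}}{(1-s)^\gamma}\diff s,\qquad
\psi(\alpha):=\int_0^\alpha\frac{\gamma s^{\gamma}}{(1-s)^{\gamma+1}}\diff s
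=\Bigl(\frac{\alpha}{1-\alpha}\Bigr)^\gamma-F(\alpha).
\]
Both functions increase from $0$ to $\infty$. Let $\alpha_\gamma$ solve $F(\alpha_\gamma)=1$, and define
\begin{equation}\label{eq:g}
g(m_1,m_2):=\inf_{0<\alpha\le\alpha_\gamma}
\frac{F(\alpha)\max\{m_1,m_2\}+\min\{m_1,m_2\}}{\alpha^\gamma}.
\end{equation}
Lemma~\ref{lm:calc} shows that, for $m_1\ge m_2>0$,
\begin{equation}\label{eq:gclosed}
g(m_1,m_2)=
\begin{cases}
m_1\bigl[1-\psi^{-1}(m_2/m_1)\bigr]^{-\gamma}, & \text{if } m_2/m_1\le\psi(\alpha_\gamma),\\[2pt]
(m_1+m_2)\,\alpha_\gamma^{-\gamma}, & \text{if } m_2/m_1\ge\psi(\alpha_\gamma).
\end{cases}
\end{equation}

\begin{theorem}[Two candidates]\label{t:two}
If $N=2$ and $\gamma\ge1$, then $u'(c^*)\le g(m_1,m_2)$. In particular, $c^*\ge\alpha_\gamma\bar c$.
\end{theorem}

In the proof, the learner holds the wealth of the poorer informed agent plus a share of the gap between the two. She can lower this share at any time, but can raise it at no cost only when the gap closes.

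For $\gamma\le1$, put $\kappa:=(1-\gamma)^{(1-\gamma)/\gamma}$, with $\kappa=1$ at $\gamma=1$. Note that $1/\me<\kappa\le1$.

\begin{theorem}[Many candidates]\label{t:many}
The following bounds hold for every $N\ge2$.
\begin{enumerate}
\item If $\gamma>1$, then
\[
\frac1{c^*}\le\frac{\gamma}{\gamma-1}\sum_{i=1}^N\frac{\theta_i^{1/\gamma}}{c_i}.
\]
\item If $\gamma\le1$ and $L:=\max\{4,\log\log N\}$, then $\bar c/c^*\le\kappa L+C\log L$, where $C$ depends only on $\gamma$.
\end{enumerate}
\end{theorem}

\section{Worst-Case Economies}\label{s:worst}

Call an economy \emph{elementary} if $R\equiv1$, the discount factor is a constant $\beta<1$, income depends only on $Z_t$, and every entry of every $P_i$ is positive. An elementary economy satisfies Assumption~\ref{a:mz}. To see this, put any total order on $\ZZ$, and let $P^*$ have identical positive rows with enough mass on the top state.

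We build such economies from finite trees. A \emph{tree problem} is a finite rooted tree $\tT$ with an income $y(v)\ge0$ at each node, where $y(o)>0$ at the root $o$. Let $B(v)$ be total income on the path from $o$ to $v$, endpoints included. An \emph{allocation} is a map $x\colon\tT\to(0,\infty)$ whose total on that path is at most $B(v)$, for each $v$. An \emph{antichain} is a set of nodes none of which is an ancestor of another. For a weight function $\ell\colon\tT\to\RR_+$, define
\begin{equation}\label{eq:V}
V(\ell):=\inf_x\,\max_{S}\,\sum_{v\in S}\ell(v)\,x(v)^{-\gamma},
\end{equation}
where $x$ ranges over allocations and $S$ over antichains.

\begin{proposition}[Realization]\label{pr:real}
Take a tree problem, weights $\ell_1,\dots,\ell_N$ and a prior $\theta$. There is a sequence of elementary economies and initial states along which $u'(c_i)\to V(\ell_i)$ for each $i$ and $u'(c^*)\to V(\sum_i\theta_i\ell_i)$.
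\end{proposition}

Now prescribe a strictly positive prior $\theta$ and positive numbers $c_1,\dots,c_N$, and put $m_i=\theta_iu'(c_i)$. Call $\lambda$ \emph{approachable} if, along some sequence of elementary economies with prior $\theta$, the informed consumption levels converge to $c_1,\dots,c_N$ and $u'(c^*)\to\lambda$.

\begin{theorem}[Sharpness at every prior]\label{t:sharp}
For every such $\theta$ and $c_1,\dots,c_N$, the following numbers are approachable:
\begin{enumerate}
\item $\max_im_i$, for every $\gamma>0$;
\item $(\sum_im_i^{1/\gamma})^\gamma$, for every $\gamma>0$;
\item $g(m_1,m_2)$, if $N=2$ and $\gamma\ge1$.
\end{enumerate}
Hence Theorems~\ref{t:upper} and~\ref{t:two} cannot be improved, and Theorem~\ref{t:many}(1) can be improved by at most the factor $\gamma/(\gamma-1)$.
\end{theorem}

In the first two examples, each candidate fears a different stage of one unlikely spell of low income. In the first, each stage has far more resources than the one before, so the stages do not compete. A marginal unit of saving can be spent at only one of them, and is worth $\max_im_i$. In the second, the stages draw on a common budget, which the learner must divide. The third example makes the learner face such a division many times, on ever larger scales, while her doubt fades.

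To summarize, define
\[
\Delta_N:=\sup\frac{c^*}{\max_ic_i},\qquad \Gamma_N:=\sup\frac{\min_ic_i}{c^*}.
\]
The suprema are taken, for fixed $\gamma$, over all economies with $N$ candidates that satisfy Assumption~\ref{a:mz}, all initial states and all strictly positive priors.

\begin{theorem}[The largest effect of transition uncertainty]\label{t:main}
The following statements hold.
\begin{enumerate}
\item For every $\gamma>0$, $\Delta_N=N^{1/\gamma}$.
\item If $\gamma\ge1$, then $\Gamma_2=1/\alpha_\gamma$. For log utility, $\Gamma_2=\me/(\me-1)$.
\item If $\gamma>1$, then $N^{1-1/\gamma}\le\Gamma_N\le\frac{\gamma}{\gamma-1}N^{1-1/\gamma}$.
\item If $\gamma\le1$, then $\Gamma_N=\kappa\log\log N+O(\log\log\log N)$ as $N\to\infty$.
\end{enumerate}
Each lower bound is obtained from elementary economies in which every $c_i$ tends to $1$.
\end{theorem}

The double logarithm arises as follows. The example for part (4) has many rounds, and each candidate singles out one duration for each round. With probability about $\me^{-n}$, a round lasts $n$ times longer than the learner expects, and she must stretch its budget accordingly. About $\me^n$ rounds make such a surprise likely. The number of candidates is exponential in the number of rounds.

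\section{Quantitative Analysis}\label{s:quant}

We evaluate the bounds at $N=2$ and $\gamma=2$, the values used by \citet{mz}. With $t=\alpha/(1-\alpha)$, we have $F=2t-2\log(1+t)$ and $\psi=t^2-F$. Let $c_1=c_2=1$, and let $p$ be the prior weight of the less likely candidate. Table~\ref{tab:range} reports the bounds of Theorems~\ref{t:upper} and~\ref{t:two}, which are best possible in the sense of Theorem~\ref{t:sharp}.

\begin{table}[h]
\caption{Bounds on $c^*$ when $\gamma=2$ and $c_1=c_2=1$ (rounded)}\label{tab:range}
\begin{tabular}{lccccc}
\toprule
$p$ & 0.001 & 0.01 & 0.1 & 0.25 & 0.5\\
\midrule
Lower bound & 0.895 & 0.796 & 0.649 & 0.594 & 0.576\\
Upper bound & 1.001 & 1.005 & 1.054 & 1.155 & 1.414\\
\bottomrule
\end{tabular}
\end{table}

The range is lopsided for small $p$, and this holds for every $\gamma\ge1$. As $\alpha\to0$, we have $\psi(\alpha)\sim\gamma\alpha^{1+\gamma}/(1+\gamma)$. By \eqref{eq:gclosed}, the largest fall in consumption is therefore asymptotic to $[(1+1/\gamma)p]^{1/(1+\gamma)}$ as $p\to0$. The largest rise is asymptotic to $p/\gamma$. In this sense small doubts favor the precautionary effect that \citet{mz} find.

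Large effects require patience in an elementary economy. Proposition~3.4 of \citet{mz}, with $\bar s=\beta^{1/\gamma}$, places $c^*$ and every $c_i$ between $(1-\beta^{1/\gamma})w$ and $w$. Their ratios can thus diverge only if $\beta\to1$.

\appendix

\section{Proof of Section~\ref{s:bounds} Results}

\begin{proof}[Proof of Proposition~\ref{pr:minimax}]
By \eqref{eq:euler}, $G_tu'(c^*_t)$ is a supermartingale. So for the optimal plan the supremum equals $u'(c^*_0)$.

Let $d$ be any plan, and put $\tau:=\inf\{t:d_t\le c^*_t\}$. At a date $t<\tau$, the optimal plan has consumed strictly less than $d$ at every date up to $t$. Hence $c_t^*<w_t$, and the maximum in \eqref{eq:euler} equals its first argument. The process $G_tu'(c^*_t)$ stopped at $\tau$ is therefore a martingale, and for each $T\ge1$,
\[
u'(c^*_0)=\EE\,G_{\tau\wedge T}u'(c^*_{\tau\wedge T})
\le\EE\,G_{\tau\wedge T}u'(d_{\tau\wedge T})+\EE\,G_Tu'(c^*_T).
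\]
Since $u'(c^*_T)$ is at most $u'(Y_T)$ plus a constant, the last term is at most a constant times $\EE G_{T-1}$. It tends to zero by \eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We have $\PP\ge\theta_i\PP_i$, so $\{c^*_t\}$ is also a plan under $\PP_i$. Applying Proposition~\ref{pr:minimax} at $\theta$ and then at $e_i$ gives
\[
u'(c^*)\ge\theta_i\sup_\tau\EE_{\PP_i}G_\tau u'(c^*_\tau)\ge\theta_iu'(c_i).\qedhere
\]
\end{proof}

For the remaining proofs we pass to present values. Let $\Pi_t:=R_1\cdots R_t$ and $B_t:=w+\sum_{s=1}^tY_s/\Pi_s$. Call a positive adapted process $\{\xi_t\}$ \emph{affordable} if $\sum_{s\le t}\xi_s\le B_t$ for all $t$. This holds exactly when $\{\Pi_t\xi_t\}$ is a plan.

Let $c_{ti}$ be consumption at date $t$ when the rule $c^*(\cdot,\cdot,e_i)$ is applied along the realized history, starting from $(w,z)$. Put
\[
x_{ti}:=c_{ti}/\Pi_t,\qquad m_{ti}:=\theta_{ti}\,G_t\,u'(c_{ti}).
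\]
For each $i$, the process $\{x_{ti}\}$ is affordable. Since $G_tu'(c_{ti})$ is a $\PP_i$-supermartingale, $m_{ti}$ is a nonnegative $\PP$-supermartingale, with $m_{0i}=m_i$. The vector $\mathbf m_t:=(m_{t1},\dots,m_{tN})$ is never zero.

\begin{lemma}[Comparison]\label{lm:comp}
If $\{\xi_t\}$ is affordable, then
\begin{equation}\label{eq:comp}
u'(c^*)\le\sup_\tau\EE\sum_im_{\tau i}\,(x_{\tau i}/\xi_\tau)^\gamma .
\end{equation}
If in addition $\gamma\ge1$ and $\{\lambda_t\}$ is a positive supermartingale with
\begin{equation}\label{eq:cover}
\xi_t\ge\sum_i(m_{ti}/\lambda_t)^{1/\gamma}x_{ti}\quad\text{for all }t,
\end{equation}
then $u'(c^*)\le\lambda_0$.
\end{lemma}

\begin{proof}
As $\sum_i\theta_{ti}=1$, we have $\sum_im_{ti}(x_{ti}/\xi_t)^\gamma=G_tu'(\Pi_t\xi_t)$. So \eqref{eq:comp} follows from Proposition~\ref{pr:minimax}. For $\gamma\ge1$, \eqref{eq:cover} implies $\lambda_t\xi_t^\gamma\ge\sum_im_{ti}x_{ti}^\gamma$. The right side of \eqref{eq:comp} is then at most $\sup_\tau\EE\lambda_\tau=\lambda_0$.
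\end{proof}

\subsection{Two Candidates}

Let $\gamma\ge1$. Let $\kK$ consist of the pairs $(\alpha F(\alpha)^{-1/\gamma},\alpha)$ with $0<\alpha\le\alpha_\gamma$, the pair $(1,0)$, and the pairs obtained from these by swapping coordinates. For $m\in\RR^2_+$ and $a\in\kK$, put
\[
U(m,a):=m_1a_1^{-\gamma}+m_2a_2^{-\gamma},\qquad\text{with }0\cdot\infty=0 .
\]

\begin{lemma}[Properties of $g$]\label{lm:calc}
Formula \eqref{eq:gclosed} holds, and $\psi(\alpha_\gamma)\le1$. For $m\in\RR_+^2\setminus\{0\}$, we have $g(m)=\min_{a\in\kK}U(m,a)$. There is a minimizer $\hat a=\hat a(m)$, measurable in $m$, such that
\begin{equation}\label{eq:cross}
(m_1/g(m))^{1/\gamma}\le1-\hat a_2
\quad\text{and}\quad
(m_2/g(m))^{1/\gamma}\le1-\hat a_1 .
\end{equation}
\end{lemma}

\begin{proof}
We first record two estimates for $\alpha\in(0,\alpha_\gamma]$. Put $k=1/\gamma$, $t=\alpha/(1-\alpha)$ and $h(v)=v^k/(1+v^k)$. The function $h$ is increasing and concave. The substitution $s=h(v)$ gives
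\[
\psi(\alpha)=\int_0^{t^\gamma}h(v)\diff v,\qquad F(\alpha)=\int_0^{t^\gamma}(1-h(v))\diff v .
\]
By Jensen's inequality, $\int_0^2(1-h)\ge2(1-h(1))=1$. Since $F(\alpha)\le1$, it follows that $t^\gamma\le2$. In particular, $\psi(\alpha_\gamma)\le2-1=1$. Let $p:=\psi(\alpha)/t^\gamma$. Jensen's inequality also gives $p\le h(t^\gamma/2)$, and so
\begin{equation}\label{eq:pt}
p\le1/2\quad\text{and}\quad t\ge2^kp/(1-p).
\end{equation}

By symmetry, assume $m_1\ge m_2$. Since $F\le1$ on $(0,\alpha_\gamma]$, swapping coordinates does not lower $U$. If $m_2=0$, take $\hat a=(1,0)$. The claims then hold because $F(\alpha)/\alpha^\gamma$ is at least $1$ and tends to $1$ as $\alpha\to0$.

Let $m_2>0$. The value of $U$ at $(\alpha F(\alpha)^{-k},\alpha)$ is the objective in \eqref{eq:g}. Its derivative is $\gamma\alpha^{-\gamma-1}[m_1\psi(\alpha)-m_2]$. The minimum is therefore at $\alpha=\min\{\psi^{-1}(m_2/m_1),\alpha_\gamma\}$, and we let $\hat a$ be the corresponding pair. Using $F+\psi=t^\gamma$, we obtain \eqref{eq:gclosed}. Since $m_2\ge m_1\psi(\alpha)$, we also obtain $g(m)\ge m_1(1-\alpha)^{-\gamma}$, which is the first inequality in \eqref{eq:cross}.

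If $\alpha=\alpha_\gamma$, then $\hat a_1=\hat a_2$, and the second inequality follows from the first. Otherwise $m_2=m_1\psi(\alpha)$, so that $(m_2/g(m))^k=\alpha p^k$ and $\hat a_1=(1-\alpha)(1-p)^{-k}$. The second inequality becomes $t(1-p^k)\ge(1-p)^{-k}-1$. The map $v\mapsto(1-v^k)/(1-v)$ is nonincreasing on $(0,1)$, because $v^k$ is concave. By \eqref{eq:pt}, we have $p\le1-p$ and $2^k\ge(1-p)^{-k}$, and hence
\[
t(1-p^k)\ge2^kp\,\frac{1-p^k}{1-p}\ge(1-p)^{-k}\,p\,\frac{1-(1-p)^k}{p}=(1-p)^{-k}-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
For $a\in\kK$ and $v\in\RR_+^2$, define
\[
\Phi_a(v):=\min\{v_1,v_2\}+a_1(v_1-v_2)^++a_2(v_2-v_1)^+\ge0 .
\]
This continuous function is linear on each side of the diagonal. Its gradient is $(1-a_2,a_2)$ where $v_2>v_1$ and $(a_1,1-a_1)$ where $v_1>v_2$. On the diagonal it does not depend on $a$. Adding a constant to both coordinates adds that constant to $\Phi_a$.

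Let $v_{ti}:=B_t-\sum_{s<t}x_{si}$ and $v'_{ti}:=v_{ti}-x_{ti}\ge0$ be the wealth of informed agent $i$ before and after consumption. Starting from $a^{-1}:=\hat a(\mathbf m_0)$, we shall choose an adapted sequence $a^t\in\kK$, where the superscript is the date, and set
\[
\xi_t:=\Phi_{a^{t-1}}(v_t)-\Phi_{a^t}(v'_t),\qquad\lambda_t:=U(\mathbf m_t,a^{t-1}).
\]
By induction, $B_t-\sum_{s\le t}\xi_s=\Phi_{a^t}(v'_t)\ge0$. It suffices to choose $a^t$ so that \eqref{eq:cover} holds and $U(\mathbf m_t,a^t)\le\lambda_t$. Indeed, $\{\xi_t\}$ is then affordable, and
\[
\EE[\lambda_{t+1}\mid\fF_t]\le U(\mathbf m_t,a^t)\le\lambda_t .
\]
(If $a^t_i=0$, then $m_{ti}=0$, so $m_{t+1,i}=0$ almost surely.) Lemma~\ref{lm:comp} then gives $u'(c^*)\le\lambda_0=g(m_1,m_2)$.

Fix $t$. Write $a=a^{t-1}$, $\hat a=\hat a(\mathbf m_t)$ and $\sigma_i=(m_{ti}/\lambda_t)^{1/\gamma}$. We take $a^t\in\{a,\hat a\}$, which ensures $U(\mathbf m_t,a^t)\le\lambda_t$. From $\lambda_t=U(\mathbf m_t,a)\ge U(\mathbf m_t,\hat a)$ and \eqref{eq:cross}, we get
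\[
\sigma_i\le a_i,\qquad\sigma_i\le\hat a_i,\qquad\sigma_1\le1-\hat a_2,\qquad\sigma_2\le1-\hat a_1 .
\]
So both gradients of $\Phi_{\hat a}$ are at least $\sigma$ in each coordinate. By symmetry, assume $v_{t2}\ge v_{t1}$.

If $\hat a_2\le a_2$, take $a^t=\hat a$. Then $\Phi_a(v_t)\ge\Phi_{\hat a}(v_t)$, so $\xi_t\ge\sigma\cdot(v_t-v_t')$, which is \eqref{eq:cover}.

If $\hat a_2>a_2$, then the gradient $(1-a_2,a_2)$ of $\Phi_a$ is also at least $\sigma$. When $v'_{t2}\ge v'_{t1}$, the choice $a^t=a$ gives \eqref{eq:cover}. When $v'_{t2}<v'_{t1}$, take $a^t=\hat a$. The segment from $v_t$ to $v'_t$ meets the diagonal at a point $v''$, and
\[
\xi_t=[\Phi_a(v_t)-\Phi_a(v'')]+[\Phi_{\hat a}(v'')-\Phi_{\hat a}(v'_t)]\ge\sigma\cdot(v_t-v'_t).
\]
This proves the first claim. The second follows by taking $\alpha=\alpha_\gamma$ in \eqref{eq:g}.
\end{proof}

\subsection{Many Candidates}

\begin{proof}[Proof of Theorem~\ref{t:many}(1)]
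For $m\in\RR^N_+\setminus\{0\}$ and $a\in(0,1)^N$ with $|a|:=\sum_ia_i<1$, let
\[
W(m,a):=\frac{\sum_im_ia_i^{1-\gamma}}{(\gamma-1)(1-|a|)},
\qquad\text{so that}\qquad
\frac{\partial W}{\partial a_i}=\frac{W-m_ia_i^{-\gamma}}{1-|a|}.
\]
Put $\Psi:=\sum_im_{0i}^{1/\gamma}$, and let the initial vector $a^{-1}$ have entries $\frac{\gamma-1}{\gamma}m_{0i}^{1/\gamma}/\Psi$. For $t\ge0$, let $a^t$ be a measurably chosen minimizer of $W(\mathbf m_t,a)$ subject to $a\ge a^{t-1}$. A minimizer exists because $W\to\infty$ as $|a|\to1$. Set
\[
\lambda_t:=W(\mathbf m_t,a^t),\qquad\xi_t:=\sum_ia^t_ix_{ti}.
\]
The shares are nondecreasing in time, so $\sum_{s\le t}\xi_s\le|a^t|B_t\le B_t$. Raising a share is always allowed, so every partial derivative is nonnegative at $a^t$. Thus $a^t_i\ge(m_{ti}/\lambda_t)^{1/\gamma}$, and \eqref{eq:cover} holds. Since $\lambda_{t+1}\le W(\mathbf m_{t+1},a^t)$ and $W$ is linear and increasing in $m$, the process $\lambda_t$ is a supermartingale. Lemma~\ref{lm:comp} yields
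\[
u'(c^*)\le\lambda_0\le W(\mathbf m_0,a^{-1})=\Bigl(\frac{\gamma}{\gamma-1}\Psi\Bigr)^\gamma.\qedhere
\]
\end{proof}

For the rest of this appendix, $\gamma\le1$, and $C$ denotes constants that depend only on $\gamma$. The next lemma holds on any filtered probability space.

\begin{lemma}[Exponential inequality]\label{lm:exp}
Let $\zeta_0,\dots,\zeta_T$ be nonnegative random variables, not necessarily adapted, with $\sum_t\zeta_t\le1$. Let $b_t:=(\EE[\zeta_t^\gamma\mid\fF_t])^{1/\gamma}$ and $A:=\sum_tb_t$. If $0<\eta<1/\kappa$, then
\[
\EE\,\me^{\eta A}\le\frac1{1-(\kappa\eta)^\gamma}.
\]
\end{lemma}

\begin{proof}
Split $(0,A]$ into consecutive, possibly empty intervals $I_t$ of length $b_t$, and let $f=\zeta_t/b_t$ on $I_t$. Then $\int_0^Af\le1$. The endpoints of $I_t$ are $\fF_t$-measurable, so conditioning on $\fF_t$ gives $\EE\int_{I_t}\me^{\eta s}f(s)^\gamma\diff s=\EE\int_{I_t}\me^{\eta s}\diff s$. Summing over $t$,
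\[
\EE\,\me^{\eta A}-1=\eta\,\EE\int_0^A\me^{\eta s}f(s)^\gamma\diff s .
\]
For $\gamma<1$, H\"older's inequality gives
\[
\eta\int_0^A\me^{\eta s}f(s)^\gamma\diff s
\le\eta\Bigl(\int_0^A\me^{\eta s/(1-\gamma)}\diff s\Bigr)^{1-\gamma}
\le(\kappa\eta)^\gamma\me^{\eta A}.
\]
For $\gamma=1$ the outer inequality is immediate. Since $A\le T+1$, we may rearrange to obtain the claim.
\end{proof}

By the Doob decomposition, there are martingales $\bar m_{ti}\ge m_{ti}$ with $\bar m_{0i}=m_i$. Define
\[
\Lambda_t:=\sum_i\bar m_{ti},\qquad\pi_{ti}:=\frac{\bar m_{ti}}{\Lambda_t},\qquad
\bar x_t:=\Bigl(\sum_i\pi_{ti}x_{ti}^\gamma\Bigr)^{1/\gamma},\qquad
O_t:=\max_{r\le t}\frac1{B_r}\sum_{s\le r}\bar x_s .
\]
Thus $O_t$ is the largest factor by which $\bar x$ has overspent up to date $t$. Fix a horizon $T$, and let $\QQ$ have density $\Lambda_T/\Lambda_0$ with respect to $\PP$ on $\fF_T$. Then $\{\pi_t\}_{t\le T}$ is a $\QQ$-martingale in the probability simplex.

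\begin{lemma}[Overspending is rare]\label{lm:tail}
For every $T$ and every $K\ge3$,
\[
\QQ(O_T>K)\le CK^2\me^{-K/\kappa}\log N .
\]
\end{lemma}

\begin{proof}
Let $\rho:=1-1/K$, and let $b$ range over the levels $\rho^j$, $j\in\mathbb Z$. Put $A_t^b:=\sum_{s\le t}\bar x_s\1\{B_s\le b\}$. Let $\sigma_b$ be the first $t$ with $A^b_t>2b$, and let $E_b:=\{\sigma_b\le T\}$. Since $B_t$ increases, the dates with $B_t\le b$ form an initial segment. For each $t$ there is a level with $\rho b<B_t\le b$, and therefore
\begin{equation}\label{eq:union}
\QQ(O_T>K)\le\sum_b\QQ\bigl(A^b_T>(K-1)b\bigr).
\end{equation}

\textbf{Step 1.} We bound each term by a multiple of $\QQ(E_b)$. The event in that term is contained in $E_b$, so assume $\QQ(E_b)>0$. Let
\[
\zeta_t:=\frac1b\,\1\{\sigma_b\le t,\ B_t\le b\}\Bigl(\sum_i\pi_{Ti}x_{ti}^\gamma\Bigr)^{1/\gamma}.
\]
Because $\gamma\le1$, the last factor is at most $\sum_i\pi_{Ti}x_{ti}$. Each informed plan is affordable, so $\sum_t\zeta_t\le1$. The event $\{\sigma_b\le t\}$ belongs to $\fF_t$ and is contained in $E_b$. On it, conditional expectations given $\fF_t$ are the same under $\QQ$ and under $\QQ(\cdot\mid E_b)$. So Lemma~\ref{lm:exp} applies under $\QQ(\cdot\mid E_b)$, with
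\[
A=\frac1b\sum_{t=\sigma_b}^T\bar x_t\1\{B_t\le b\}\ge\frac{A^b_T}{b}-2 .
\]
Take $\eta=\rho/\kappa$. We have $1-\rho^\gamma\ge\gamma/K$ and $\rho(K-3)\ge K-4$. Markov's inequality gives
\begin{equation}\label{eq:step1}
\QQ\bigl(A^b_T>(K-1)b\bigr)\le\frac K\gamma\,\me^{-(K-4)/\kappa}\,\QQ(E_b).
\end{equation}

\textbf{Step 2.} We bound $\sum_b\QQ(E_b)$. Let $X_{ti}:=\sum_{s\le t}x_{si}\in[0,B_t]$, and consider the bounded $\QQ$-martingale
\[
M^b_t:=\sum_{s<t}\1\{B_s\le b\}\,X_s\cdot(\pi_{s+1}-\pi_s).
\]
If $B_t\le b$, summation by parts gives
\[
A^b_t\le\sum_{s\le t}\sum_i\pi_{si}x_{si}=\pi_t\cdot X_t-M^b_t\le b-M^b_t .
\]
On $E_b$ this applies at $t=\sigma_b$ and shows that $M^b_{\sigma_b}<-b$. By Kolmogorov's inequality, $\QQ(E_b)\le b^{-2}\EE_\QQ(M^b_T)^2$.

Let $I_s:=\sum_i\pi_{s+1,i}\log(\pi_{s+1,i}/\pi_{si})$. Pinsker's inequality gives
\[
\bigl(X_s\cdot(\pi_{s+1}-\pi_s)\bigr)^2\le\tfrac14B_s^2\|\pi_{s+1}-\pi_s\|_1^2\le\tfrac12B_s^2I_s .
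\]
By the martingale property, $\EE_\QQ I_s$ is the expected Shannon entropy of $\pi_s$ minus that of $\pi_{s+1}$. Hence $\sum_{s<T}\EE_\QQ I_s\le\log N$. Also, $\sum_b(B_s/b)^2\1\{B_s\le b\}\le1/(1-\rho^2)\le K$. Since martingale increments are orthogonal, we conclude that
\[
\sum_b\QQ(E_b)\le\tfrac12K\log N .
\]
Together with \eqref{eq:union} and \eqref{eq:step1}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:many}(2)]
Let $K_j:=2^j\kappa(L+4\log L)$ for $j\ge0$. Then $3\le K_0\le5L$. Let $\omega_0:=1-1/L$ and $\omega_j:=2^{-j}/L$ for $j\ge1$, so that $\sum_j\omega_j=1$. Define
\[
\xi_t:=\sum_{j\ge0}\omega_j\,\frac{\bar x_t}{K_j}\,\1\{O_t\le K_j\}.
\]
By the definition of $O_t$, we have $\sum_{s\le t}\bar x_s\1\{O_s\le K_j\}\le K_jB_t$. So $\{\xi_t\}$ is affordable. It does not depend on the horizon.

For a stopping time $\tau\le T$, the expectation in \eqref{eq:comp} is at most $\Lambda_0\EE_\QQ(\bar x_\tau/\xi_\tau)^\gamma$, and $\Lambda_0=\bar c^{-\gamma}$. If $O_T\le K_0$, then $\bar x_\tau/\xi_\tau\le K_0/\omega_0$. If $K_{j-1}<O_T\le K_j$, then $\bar x_\tau/\xi_\tau\le4^jLK_0$. Using $\gamma\le1$, Lemma~\ref{lm:tail} and $\log N\le\me^L$, we get
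\[
\EE_\QQ\Bigl(\frac{\bar x_\tau}{K_0\xi_\tau}\Bigr)^\gamma
\le\frac1{\omega_0}+C\sum_{j\ge1}4^jL\,K_{j-1}^2\,\me^{L-K_{j-1}/\kappa}.
\]
Now $K_{j-1}/\kappa\ge L+4\log L+2^{j-1}-1$. The sum is therefore at most $CL^{-1}\sum_j16^j\exp(-2^{j-1})$, and the right side is at most $1+C/L$. It follows that
\[
\bar c/c^*\le K_0(1+C/L)^{1/\gamma}\le\kappa L+C\log L.\qedhere
\]
\end{proof}

\section{Proof of Section~\ref{s:worst} Results}

We use the following consequences of \eqref{eq:V}. The function $V$ is nondecreasing, homogeneous of degree one, and positive when $\ell\ne0$. It is unchanged when $(y,\ell)$ is replaced by $(sy,s^\gamma\ell)$ for $s>0$. Raising each $B(v)$ by a factor of at most $1+\delta$ divides $V$ by at most $(1+\delta)^\gamma$. Finally, we may allow $x(v)=0$ wherever $\ell(v)=0$, because such an $x$ can be mixed with a small multiple of a positive allocation.

\begin{proof}[Proof of Proposition~\ref{pr:real}]
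We have $V(\ell+\delta)\downarrow V(\ell)$ as $\delta\downarrow0$, and adding $\delta$ to every income raises each $B(v)$ by a factor $1+O(\delta)$. So we may assume that all incomes and weights are positive. Fix $\eta\in(0,1)$, and choose initial wealth $w$ with $u'(w)=\eta$. Rescale the tree problem so that $w\le\eta\,y(o)$.

\textbf{Step 1.} We construct the economy. Let $|v|$ be the depth of $v$, with $|o|=1$, and let $n$ be a large integer. The states are an initial state $z$, a state $*$, and a \emph{block} of states $(v,1),\dots,(v,n^{|v|})$ for each node $v$. Income is $w$ in $z$ and $*$, and is $y(v)n^{-|v|}$ throughout block $v$.

Define $P^0_i$ as follows. From $z$, the chain moves to $(o,1)$ with probability $n^{-\gamma}\ell_i(o)$. It passes through each block deterministically. From the last state of block $v$, it moves to $(v',1)$ with probability $n^{-\gamma}\ell_i(v')/\ell_i(v)$, for each child $v'$ of $v$. The remaining probability goes to $*$, which is absorbing. Take $n$ so large that this remainder is positive at $z$ and at the end of every block.

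The matrices $P^0_i$ have a common support. Call a history \emph{regular} if all its transitions lie in that support. Each state in block $v$ is the endpoint of exactly one regular history, and this history has probability $n^{-\gamma|v|}\ell_i(v)$ under $P^0_i$. Call these finitely many histories \emph{block histories}, and let $T$ exceed all their lengths.

Choose $\beta<1$ with $\beta^T\ge1-\eta$. Let $P_i$ be the mixture of $P^0_i$ and the uniform transition matrix, with weight $\delta>0$ on the latter. Take $\delta$ so small that the probability of each block history changes by a factor in $[1-\eta,1+\eta]$, and so that $u'(\min Y)\,\delta\sum_tt\beta^t\le\eta$. This economy is elementary. We show that, for every prior $\vartheta$ and $\ell:=\sum_i\vartheta_i\ell_i$,
\begin{equation}\label{eq:sandwich}
\frac{(1-\eta)^2}{(1+\eta)^\gamma}\,V(\ell)\le u'(c^*(w,z,\vartheta))\le(1+\eta)V(\ell)+2\eta .
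\end{equation}
The proposition follows by taking $\vartheta=\theta,e_1,\dots,e_N$ and letting $\eta\to0$.

\textbf{Step 2.} For the upper bound, take an allocation $x$. Let $d$ consume $x(v)n^{-|v|}$ at block histories that end in block $v$, and current income at all other histories (so $d_0=w$). Along a regular history, savings are nonnegative at the ends of blocks and change linearly within them. At all other histories savings do not change. Thus $d$ is a plan.

Let $\tau$ be a bounded stopping time. It stops at no more than one block history in each block, and the blocks in which it does so form an antichain $S$. These histories contribute at most $(1+\eta)\sum_{v\in S}\ell(v)x(v)^{-\gamma}$ to $\EE\beta^\tau u'(d_\tau)$. Other regular histories contribute at most $u'(w)=\eta$. The history up to date $t$ is irregular with probability at most $t\delta$, so irregular histories contribute at most $\eta$. Proposition~\ref{pr:minimax} gives the upper bound in \eqref{eq:sandwich}.

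\textbf{Step 3.} For the lower bound, let $x(v)$ be the sum of optimal consumption over the block histories that end in block $v$. Since $w+B(v)\le(1+\eta)B(v)$, the map $x/(1+\eta)$ is an allocation. Take an antichain $S$. For each $v\in S$, select a block history ending in block $v$ at which consumption is at most $x(v)n^{-|v|}$. None of the selected histories extends another. Let $\tau$ stop at them, and at $T$ otherwise. Proposition~\ref{pr:minimax} gives
\[
u'(c^*(w,z,\vartheta))\ge\EE\beta^\tau u'(c^*_\tau)\ge(1-\eta)^2\sum_{v\in S}\ell(v)x(v)^{-\gamma}.
\]
Maximizing over $S$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Suppose that $V(\ell_i)=1$ for all $i$. Applying Proposition~\ref{pr:real} to the weights $u'(c_i)\ell_i$ shows that $V(\sum_im_i\ell_i)$ is approachable. Limits of approachable numbers are approachable.

For (1), take a path $v_1,\dots,v_N$ rooted at $v_1$, with $y(v_i)=b^i$ and $b>1$. Let $\ell_i$ equal $B(v_i)^\gamma$ at $v_i$ and zero elsewhere. Then $V(\ell_i)=1$. Monotonicity and the allocation $x=y$ give
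\[
\max_im_i\le V\Bigl(\sum_im_i\ell_i\Bigr)\le(1-1/b)^{-\gamma}\max_im_i .
\]
Let $b\to\infty$.

For (2), take the same path, with income $1$ at the root and zero elsewhere. Let $\ell_i$ be the indicator of $v_i$. Then $V(\ell_i)=1$, and $V(\sum_im_i\ell_i)$ is the infimum of $\max_im_ix_i^{-\gamma}$ subject to $\sum_ix_i\le1$. This equals $(\sum_im_i^{1/\gamma})^\gamma$.

For (3) and $m\in(0,\infty)^2$, let $\hat g(m)$ be the supremum of $V(m_1\ell_1+m_2\ell_2)$ over all tree problems and weights with $V(\ell_1)\le1$ and $V(\ell_2)\le1$. Call such data \emph{admissible}. We can enlarge the weights until $V(\ell_i)=1$, so this restriction does not change the supremum. Hence $\hat g\le g<\infty$ by Theorem~\ref{t:two}, and $\hat g(m)$ is approachable. Clearly $\hat g$ is symmetric and homogeneous of degree one. It remains to prove $\hat g\ge g$.

\textbf{Step 1.} We show that $\hat g(m+m')\ge\hat g(m)+\hat g(m')$. Take admissible data $(\tT,\ell_1,\ell_2)$ and $(\tT',\ell_1',\ell_2')$. Attach both trees to a new root with income $\delta$ and zero weights. Give candidate $i$ the weights $\frac{m_i}{m_i+m_i'}\ell_i$ on $\tT$ and $\frac{m_i'}{m_i+m_i'}\ell_i'$ on $\tT'$. The new data are admissible.

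An allocation on the new tree, divided by $1+O(\delta)$, restricts to an allocation on each subtree. The union of an antichain in $\tT$ and one in $\tT'$ is an antichain. Therefore
\[
\hat g(m+m')\ge(1-O(\delta))\Bigl[V\Bigl(\sum_im_i\ell_i\Bigr)+V\Bigl(\sum_im_i'\ell_i'\Bigr)\Bigr].
\]
Let $\delta\to0$ and take suprema. In particular, $\phi(s):=\hat g(1,s)$ is concave, and so locally Lipschitz, on $(0,\infty)$.

\textbf{Step 2.} We show that $\phi>1$ and that, for $s,h>0$,
\begin{equation}\label{eq:rec}
\phi(s+h)-h\bigl(1-\phi(s+h)^{-1/\gamma}\bigr)^{-\gamma}\ge\phi(s).
\end{equation}
Take admissible data $(\tT,\ell_1,\ell_2)$. Create a new root with income $\delta$. Attach to it the tree $\tT$ and a new leaf with zero income. Use the following weights.
\begin{center}
\begin{tabular}{lccc}
 & new root & new leaf & $\tT$\\[2pt]
candidate 1 & $\delta^\gamma$ & $0$ & $\ell_1$\\[2pt]
candidate 2 & $0$ & $\frac{h}{s+h}\delta^\gamma$ & $\frac{s}{s+h}\ell_2$
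\end{tabular}
\end{center}
The new data are admissible, since candidate 1 can spend $\delta$ at the root and candidate 2 can spend it at the leaf. At $m=(1,s+h)$, the combined weights are $\delta^\gamma$ at the root, $h\delta^\gamma$ at the leaf, and $\ell_1+s\ell_2$ on $\tT$.

Suppose that an allocation gives the maximum in \eqref{eq:V} the value $\lambda$ for these weights. It spends at least $\delta\lambda^{-1/\gamma}$ at the root, and hence at most $\delta(1-\lambda^{-1/\gamma})$ at the leaf. So $\lambda>1$. Adding the leaf to an antichain of $\tT$ gives
\[
\lambda-h(1-\lambda^{-1/\gamma})^{-\gamma}\ge(1-O(\delta))V(\ell_1+s\ell_2).
\]
The left side is continuous and increasing in $\lambda>1$, and tends to $-\infty$ as $\lambda\downarrow1$. The infimum of $\lambda$ over allocations is at most $\phi(s+h)$. Hence $\phi(s+h)>1$, and the inequality holds at $\lambda=\phi(s+h)$. Letting $\delta\to0$ and taking the supremum over admissible data proves \eqref{eq:rec}.

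\textbf{Step 3.} Write $\phi(s)=(1-\alpha(s))^{-\gamma}$ with $\alpha(s)\in(0,1)$. By \eqref{eq:rec}, $\phi'(s)\ge\alpha(s)^{-\gamma}$ almost everywhere. Equivalently, $(\psi\circ\alpha)'\ge1$ almost everywhere. Since $\psi\circ\alpha$ is nonnegative and locally Lipschitz, $\psi(\alpha(s))\ge s$. By \eqref{eq:gclosed}, this gives $\hat g(1,s)\ge g(1,s)$ for $s\le s_*:=\psi(\alpha_\gamma)$.

For $s_*\le s\le1$, the point $(1,s)$ lies in the cone spanned by $(1,s_*)$ and $(s_*,1)$, on which $g$ is linear. Symmetry, homogeneity and Step~1 give $\hat g(1,s)\ge g(1,s)$ there too. Thus $\hat g=g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The upper bounds follow from Theorems~\ref{t:upper}--\ref{t:many}, together with $\max_i\theta_i\ge1/N$, $\bar c\ge\min_ic_i$, and $\sum_i\theta_i^{1/\gamma}\le N^{1-1/\gamma}$ for $\gamma>1$. The lower bounds in (1)--(3) follow from Theorem~\ref{t:sharp} with $\theta_i=1/N$ and $c_i=1$. For (2), note that $g(\frac12,\frac12)=\alpha_\gamma^{-\gamma}$ by Lemma~\ref{lm:calc}, and that $F(\alpha)=-\log(1-\alpha)$ when $\gamma=1$.

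It remains to prove the lower bound in (4). For an integer $n\ge2$, put
\[
p:=1/n,\qquad q:=1-p,\qquad J:=n^2,\qquad r:=\lceil n\me^{n+1}\rceil .
\]

\textbf{Step 1.} We define the tree. Its nodes are the words $v=(j_1,\dots,j_k)$ with $1\le k\le r$ and letters in $\{1,\dots,J\}$. We call $k$ the \emph{round} of $v$. The root is $(1)$. The children of $v$ are $(j_1,\dots,j_{k-1},j_k+1)$, if $j_k<J$, and $(j_1,\dots,j_k,1)$, if $k<r$. Income is $n^k$ if $j_k=1$ and zero otherwise. Thus $B(v)\le n^k/q$ in round $k$.

The candidates are the $N_n:=J^r$ words $i=(i_1,\dots,i_r)$. The \emph{path} of $i$ runs from the root to the node $i$. It consists of the nodes $(i_1,\dots,i_{k-1},j)$ with $k\le r$ and $j\le i_k$. Under the prior $\theta$, the letters are independent, and $i_k\ge j$ has probability $q^{j-1}$ for $1\le j\le J$.

Let $s:=q^{1/(1-\gamma)}$, with $s=0$ if $\gamma=1$. Let $f(l):=(1-s)s^l$ for integers $l\ge0$, with $0^0=1$. Define
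\[
x_i(i_1,\dots,i_{k-1},j):=n^kf(i_k-j)
\]
on the path of $i$, let $x_i=0$ elsewhere, and put $\ell_i:=x_i^\gamma$. Since $\sum_lf(l)=1$, the map $x_i$ spends at most $n^k$ in round $k$ and satisfies the budget constraints. An antichain meets the path at most once, so $0<V(\ell_i)\le1$.

\textbf{Step 2.} We bound $\ell:=\sum_i\theta_i\ell_i$ from below. Let $v$ have round $k$ and last letter $j$. Let $\Theta(v)$ be the prior probability that the path of $i$ contains $v$. Given this event, $i_k-j$ is distributed as the minimum of $J-j$ and a geometric variable with probabilities $pq^l$, $l\ge0$. Since $f$ is nonincreasing,
\[
\frac{\ell(v)}{\Theta(v)\,n^{k\gamma}}\ge\sum_{l\ge0}pq^lf(l)^\gamma=p(1-s)^{\gamma-1}\ge(\kappa p)^\gamma .
\]
For $\gamma<1$, we used $qs^\gamma=s$ and Bernoulli's inequality $1-s\le p/(1-\gamma)$. For $\gamma=1$ the sum equals $p$.

\textbf{Step 3.} Take any allocation $x$. Call a node of round $k$ \emph{lean} if $x(v)\le n^k/(qJ)$. If $i_k=J$ for some $k$, then the path of $i$ has $J$ nodes in round $k$, and at least one is lean. Since $q^{n-1}\ge1/\me$, we have $q^{J-1}\ge\me^{-(n+1)}$. So the path contains a lean node with prior probability at least
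\[
1-(1-q^{J-1})^r\ge1-\me^{-n}.
\]
Let $S$ be the antichain of lean nodes that have no lean proper ancestor. Then $\sum_{v\in S}\Theta(v)\ge1-\me^{-n}$. By Step~2 and $pqJ=n-1$,
\[
\sum_{v\in S}\ell(v)x(v)^{-\gamma}\ge(1-\me^{-n})\bigl(\kappa(n-1)\bigr)^\gamma .
\]
The same bound therefore holds for $V(\ell)$. Scaling up each $\ell_i$ until $V(\ell_i)=1$ can only raise $V(\ell)$. Proposition~\ref{pr:real} now gives
\[
\Gamma_{N_n}\ge\kappa(n-1)(1-\me^{-n})^{1/\gamma}=\kappa n-O(1).
\]

Finally, $\log\log N_n=n+O(\log n)$. For large $N$, take the largest $n$ with $N_n\le N$. Then $n\ge\log\log N-O(\log\log\log N)$. We bring the number of candidates up to $N$ by dividing the prior weight of one candidate among several copies of it, which leaves $\ell$ unchanged. (Slightly different values of $\delta$ in the proof of Proposition~\ref{pr:real} make their matrices distinct.) This proves (4).
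\end{proof}

\end{document}
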